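\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\dto}{\overset{d}{\underset{N\rightarrow\infty}{\longrightarrow}}}

\begin{document}

\title{A short proof of the central limit theorem for continuous-time
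processes with a locally stationary approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Stelzer
and Str\"oh for processes with a $\theta$-weakly dependent locally stationary
approximation. One estimate for characteristic functions, applied to blocks of
fixed length, covers both of their observation schemes. It applies to every
localizing kernel, not only the rectangular one. When the approximation is
sampled with a fixed step, the original proof tacitly uses that the sampled
sequence is ergodic. We determine the limit with and without this property,
and show by an example that ergodicity in continuous time alone does not make
the limit Gaussian.
\end{abstract}

\section{Introduction}
\label{sec1}

Local stationarity describes time series whose dynamics change slowly enough to
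be treated as stationary on short windows; see \cite{D2012} for a survey. In
discrete time, a general theory built on approximation by stationary processes
is developed in \cite{DRW2019}. Stelzer and Str\"oh \cite{SS2021} carried this
theory over to continuous time. Their main limit theorem
\cite[Theorem 3.7]{SS2021} asserts that localized sums are asymptotically
normal if the approximation is $\theta$-weakly dependent and is sampled with a
step that is either fixed or tends to infinity. The asymptotic normality of the
$M$-estimators in \cite{S2021} rests on it.

The proof in \cite{SS2021} verifies, separately for the two schemes, the
hypotheses of the conditional central limit theorem for triangular arrays of
Dedecker and Merlev\`ede \cite{DM2002}. It also draws on the covariance
inequality of \cite{DD2003}, the law of large numbers for mixingales of
\cite{A1988}, hereditary properties of $\theta$-weak dependence, and localized
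laws of large numbers.

For a fixed step and equal weights, the underlying stationary result goes back
to \cite{D1998,DR2000,DD2003}. Such results are usually proved in one of two
ways. The first is Lindeberg's method applied to one summand at a time
\cite{R1997,D1998}. Kernel weights are treated in this way in \cite{ES2010},
and triangular arrays in \cite{N2013}, under a condition that involves two
future variables. The first order Taylor term then carries the covariances, so
it must be expanded again and matched with the limiting variance. The second
way is to approximate block sums by martingale differences and to invoke a
martingale central limit theorem. With long blocks
\cite[Theorem 4.31]{MPU2019} this requires uniform integrability of the squared
normalized sums, which is obtained in \cite{DR2000} from a maximal inequality.
With blocks of fixed length \cite{PU2006} it requires an $L^2$-bound for the
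approximation error.

In this note we expand the characteristic function over a whole block of fixed
length. The covariances then appear in the second order term, where the ergodic
theorem identifies them. The first order term only sees dependence across the
left end of the block, so a crude bound is enough. The remainder vanishes by
dominated convergence, because the block does not grow with the sample. If the
sampling step tends to infinity, blocks of length one suffice. No other central
limit theorem, martingale approximation, maximal inequality or result of
\cite{SS2021} is used. General kernels, which the method of \cite{SS2021} does
not reach (see Remark 3.10 there), are covered by the same argument.

The individual devices have precedents. The closest work is that of Peligrad
and Utev \cite{PU2006}, from which we take blocks of fixed length with weights
that are constant on each block. Comparing characteristic functions over such
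blocks is Newman's strategy for associated variables \cite{N1980}. It has
recently been used for demimartingales in \cite{Demi2026}; see also
\cite{BDLR2008} for Lindeberg's method with characteristic functions. The
telescoping of the first order term is due to Rio \cite{R1997} and is combined
with an $L^1$-projective condition in \cite{D1998}. Lemma \ref{lemma:theta}
replaces the quantile estimates of \cite{DD2003} by a truncation, and the
conclusion of Lemma \ref{lemma:variance} is known from \cite{DR2000,DM2002}.
Our contribution is the combination of these devices in Lemma
\ref{lemma:block} and the short proof that results.

One point of the statement needs care. For a fixed sampling step, the proof in
\cite{SS2021} applies the ergodic theorem to the sampled sequence. If the
ergodicity assumed there is understood to cover this sequence, we obtain the
theorem exactly as stated. If it refers only to the process in continuous time,
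the fixed-step assertion is false in general. We therefore find the limit
without using either assumption, and characterize when it is the asserted
normal law.

Section \ref{sec2} contains the definitions and the consequences of
$\theta$-weak dependence that we need. The theorem is stated and proved in
Section \ref{sec3}. Section \ref{sec4}, which is not needed for the proof,
gives the counterexample.

\subsection{Notation}
\label{sec1-1}

We write $\N=\{1,2,\ldots\}$, $\R^+=(0,\infty)$ and $\ii$ for the imaginary
unit. The uniform norm, Lipschitz constant and total variation of a function
are $\norm{\cdot}_\infty$, $Lip(\cdot)$ and $TV(\cdot)$. Processes are
real-valued, stationarity is meant in the strict sense, and all
$\sigma$-algebras are augmented by the null sets.

We use the ergodic theorem in the following form \cite[Chapter 9]{K1997}. If
$\xi=(\xi_k)_{k\in\Z}$ is stationary with invariant $\sigma$-algebra $\I$ and
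$f(\xi)$ is integrable, then
$\frac1L\sum_{j=1}^L f((\xi_{j+k})_{k\in\Z})\rightarrow E[f(\xi)|\I]$ in $L^1$
as $L\rightarrow\infty$.

\section{Locally stationary approximations and weak dependence}
\label{sec2}

\subsection{Approximations and observations}
\label{sec2-1}

All definitions in this section follow \cite{SS2021}.

\begin{Definition}\label{definition:LS}
Let $Y_N=\{Y_N(t),t\in\R\}$, $N\in\N$, be stochastic processes and $p\geq1$.
Stationary ergodic processes $\tilde Y_u=\{\tilde Y_u(t),t\in\R\}$,
$u\in\R^+$, with $\sup_u\lVert\tilde Y_u(0)\rVert_{L^p}<\infty$ form a locally
stationary approximation of $Y_N$ for $p$ if, for some constant $C$ and all
$t\in\R$, $u,v\in\R^+$, $N\in\N$,
\begin{gather}\label{eq:LS}\tag{LS}
\lVert\tilde Y_u(t)-\tilde Y_v(t)\rVert_{L^p}\leq C|u-v|
\quad\text{and}\quad
\lVert Y_N(u)-\tilde Y_u(Nu)\rVert_{L^p}\leq \frac CN.
\end{gather}
\end{Definition}

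\begin{Assumption}\label{assumption:obs}
Fix $u\in\R^+$. Let $\delta_N\downarrow0$ and $b_N\downarrow0$ be such that
$m_N=\lfloor b_N/\delta_N\rfloor\rightarrow\infty$. The process $Y_N$ is
observed at the times $\tau_j^N=u+j\delta_N$, $|j|\leq m_N$, and one of the
following holds:
\begin{enumerate}[label={(O\arabic*)}]
\item $N\delta_N$ equals a constant $\delta>0$,
\item $N\delta_N\rightarrow\infty$.
\end{enumerate}
\end{Assumption}

\begin{Definition}
A localizing kernel is a function $K:\R\rightarrow\R$ of bounded variation that
vanishes outside $[-1,1]$ and has integral one. The rectangular kernel is
$K_{rect}=\frac12\ind_{[-1,1]}$.
\end{Definition}

\subsection{\texorpdfstring{$\theta$}{Theta}-weak dependence and sampled sequences}
\label{sec2-2}

\begin{Definition}\label{definition:theta}
For a process $X=\{X(t),t\in\R\}$ and $s\geq0$, let $\theta(s)$ be the least
constant such that
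\begin{gather*}
\abs{Cov\big(F(X(t_1),\ldots,X(t_k)),G(X(t))\big)}
\leq \norm{F}_\infty Lip(G)\,\theta(s)
\end{gather*}
for all $k\in\N$, all $t_1\leq\ldots\leq t_k\leq t-s$, all bounded measurable
$F$ and all bounded Lipschitz $G$. The process is $\theta$-weakly dependent if
the non-increasing function $\theta$ tends to zero at infinity.
\end{Definition}

In the three lemmas of this paper, $X$ is a stationary process that satisfies,
for some $\varepsilon>0$,
\begin{gather}\label{eq:DD}
E[X(0)]=0,\qquad E[|X(0)|^{2+\varepsilon}]<\infty
\qquad\text{and}\qquad
\sum_{h=1}^\infty h^{1/\varepsilon}\theta(h)<\infty.
\end{gather}
The last condition is called DD($\varepsilon$) in \cite{SS2021}. Given a step
$d>0$, we set
\begin{gather*}
\xi_j=X(jd),\qquad \M_j=\sigma(\xi_k,\,k\leq j),\qquad
E_j[\,\cdot\,]=E[\,\cdot\,|\M_j],\\
S_L=\xi_1+\ldots+\xi_L,\qquad
r_l=\sum_{h=l}^\infty\norm{\xi_0E_0[\xi_h]}_{L^1},
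\end{gather*}
and let $\I$ be the invariant $\sigma$-algebra of $(\xi_j)_{j\in\Z}$.

We record two standard facts. First, for every Lipschitz function $G$ and
$h\in\N$,
\begin{gather}\label{eq:condtheta}
\norm{E_0[G(\xi_h)]-E[G(\xi_h)]}_{L^1}\leq Lip(G)\,\theta(hd).
\end{gather}
Indeed, for bounded $G$ take $F$ in Definition \ref{definition:theta} to be the
sign of $E[G(\xi_h)|\xi_{-k},\ldots,\xi_0]-E[G(\xi_h)]$, and let
$k\rightarrow\infty$ by martingale convergence. Truncating $G$ gives the
general case. Second,
\begin{gather}\label{eq:invariant}
\I\subset\M_j\quad\text{and}\quad E[\xi_j|\I]=0\qquad\text{for all }j\in\Z.
\end{gather}
The inclusion holds because an invariant event can be approximated by events
that depend on finitely many $\xi_k$, and shifting these into $\M_j$ does not
change the error. By (\ref{eq:condtheta}) it follows that
$\norm{E[\xi_j|\I]}_{L^1}\leq\norm{E_{j-h}[\xi_j]}_{L^1}\leq\theta(hd)$, which
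tends to zero as $h\rightarrow\infty$.

\begin{Lemma}\label{lemma:theta}
There is a constant $A<\infty$ such that, for every $d>0$,
\begin{gather*}
r_1\leq\frac Ad\qquad\text{and}\qquad
\norm{E_0[\xi_1^2]-E[\xi_0^2]}_{L^1}\leq\frac Ad.
\end{gather*}
\end{Lemma}

\begin{proof}
Put $H(M)=E[X(0)^2\ind_{\{|X(0)|>M\}}]$ and
$\rho(s)=2\inf_{M\geq0}\,(M\theta(s)+H(M))$. The function $\rho$ is
non-increasing and bounded by $2H(0)$. The choice $M=h^{1/\varepsilon}$ gives
\begin{gather*}
\sum_{h=1}^\infty\rho(h)\leq
2\sum_{h=1}^\infty h^{1/\varepsilon}\theta(h)+2E[|X(0)|^{2+\varepsilon}]<\infty.
\end{gather*}
Hence $A=\int_0^\infty\rho(s)ds$ is finite and $\sum_{h\geq1}\rho(hd)\leq A/d$.
Now, for every $M\geq0$,
\begin{gather*}
\norm{\xi_0E_0[\xi_h]}_{L^1}\leq M\theta(hd)+2H(M)
\quad\text{and}\quad
\norm{E_0[\xi_1^2]-E[\xi_0^2]}_{L^1}\leq 2M\theta(d)+2H(M).
\end{gather*}
For the first bound, use (\ref{eq:condtheta}) with $G(x)=x$ on
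$\{|\xi_0|\leq M\}$, and on the complement use
$|xy|\ind_{\{|x|>M\}}\leq x^2\ind_{\{|x|>M\}}+y^2\ind_{\{|y|>M\}}$. For the
second, use (\ref{eq:condtheta}) with $G(x)=\min(x^2,M^2)$. The two left-hand
sides are thus at most $\rho(hd)$ and $\rho(d)$, respectively.
\end{proof}

\section{Central limit type results}
\label{sec3}

For observations as in Assumption \ref{assumption:obs} and a localizing kernel
$K$, we study the sums
\begin{gather*}
T_N=\sqrt{\frac{\delta_N}{b_N}}\sum_{j=-m_N}^{m_N}
K\bigg(\frac{\tau_j^N-u}{b_N}\bigg)Y_N(\tau_j^N).
\end{gather*}

\begin{Theorem}\label{theorem:clt}
Let $Y_N$ have a locally stationary approximation for some $p\geq1$, and let
Assumption \ref{assumption:obs} hold with $\sqrt{m_N}\,b_N\rightarrow0$.
Suppose that $X=\tilde Y_u$ satisfies (\ref{eq:DD}). Define $\eta$ as follows.
\begin{enumerate}[label={(\alph*)}]
\item Under (O1), take $d=\delta$, so that $\xi_j=\tilde Y_u(j\delta)$, and let
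\begin{gather}\label{eq:eta}
\eta=E[\xi_0^2|\I]+2\sum_{h=1}^\infty E[\xi_0\xi_h|\I].
\end{gather}
\item Under (O2), let $\eta=E[\tilde Y_u(0)^2]$.
\end{enumerate}
Then the series in (\ref{eq:eta}) converges absolutely in $L^1$, we have
$\eta\geq0$, and for every localizing kernel
\begin{gather*}
T_N\dto\norm{K}_{L^2}\sqrt\eta\,Z,
\end{gather*}
where $Z$ is standard normal and independent of $\eta$.
\end{Theorem}

The rectangular kernel gives \cite[Theorem 3.7]{SS2021}. The further hypotheses
$p\geq2$ and $\sigma(u)^2>0$ made there are not needed.

\begin{Corollary}\label{corollary:rect}
In the setting of Theorem \ref{theorem:clt}, let $K=K_{rect}$ and
\begin{gather*}
\sigma(u)^2=\begin{cases}
\frac12E[\tilde Y_u(0)^2]+\sum_{h=1}^\infty E[\tilde Y_u(0)\tilde Y_u(h\delta)]
&\text{under (O1)},\\[2pt]
\frac12E[\tilde Y_u(0)^2]&\text{under (O2)}.
\end{cases}
\end{gather*}
Then $0\leq\sigma(u)^2<\infty$, and the convergence $T_N\dto\sigma(u)Z$ holds
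\begin{enumerate}[label={(\alph*)}]
\item under (O1) if $(\tilde Y_u(j\delta))_{j\in\Z}$ is ergodic and, more
precisely, if and only if $\eta$ is almost surely constant,
\item under (O2) without further conditions.
\end{enumerate}
\end{Corollary}

\begin{proof}
We have $\norm{K_{rect}}_{L^2}^2=\frac12$ and $\sigma(u)^2=\frac12E[\eta]$. The
limit in Theorem \ref{theorem:clt} has characteristic function
$E[e^{-t^2\eta/4}]$. By strict convexity, this is the function
$e^{-t^2E[\eta]/4}$ if and only if $\eta$ is almost surely constant.
\end{proof}

The proof of the theorem uses two lemmas, both stated for an arbitrary step
$d>0$. The first identifies the conditional second moment of a long block.

\begin{Lemma}\label{lemma:variance}
The series in (\ref{eq:eta}) converges absolutely in $L^1$, and
$\frac1LE_0[S_L^2]$ converges in $L^1$, as $L\rightarrow\infty$, to the
variable $\eta$ defined by (\ref{eq:eta}). In particular, $\eta\geq0$.
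\end{Lemma}

\begin{proof}
Since $r_1<\infty$, the stationary sequence
$Q_j=\xi_j^2+2\sum_{h\geq1}\xi_jE_j[\xi_{j+h}]$ is well defined and integrable.
As $\I\subset\M_0$, conditioning $Q_0$ on $\I$ term by term gives the absolute
convergence and $\eta=E[Q_0|\I]$. Expanding the square and using the tower
property, we find
\begin{gather*}
E_0[S_L^2]=E_0\bigg[\sum_{j=1}^L\Big(\xi_j^2
+2\sum_{h=1}^{L-j}\xi_jE_j[\xi_{j+h}]\Big)\bigg].
\end{gather*}
The $j$-th summand differs from $Q_j$ by at most $2r_{L-j+1}$ in $L^1$.
Therefore
\begin{gather*}
\Big\lVert\frac1LE_0[S_L^2]-\eta\Big\rVert_{L^1}\leq
\Big\lVert\frac1L\sum_{j=1}^LQ_j-\eta\Big\rVert_{L^1}+\frac2L\sum_{l=1}^Lr_l,
\end{gather*}
which tends to zero by the ergodic theorem and because $r_l\rightarrow0$.
\end{proof}

The second lemma is the core of the argument.

\begin{Lemma}\label{lemma:block}
Let $\eta\geq0$ be any integrable $\I$-measurable variable and let $n$ be a
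multiple of $L\in\N$. Let the weights $w_1,\ldots,w_n\in[-w,w]$ be constant on
each block $\{a+1,\ldots,a+L\}$, where $a=0,L,\ldots,n-L$. Then
\begin{gather}\label{eq:block}
\abs{E\Big[e^{\ii\sum_jw_j\xi_j}\Big]-E\Big[e^{-\frac\eta2\sum_jw_j^2}\Big]}
\leq nw^2\bigg(\frac1L\sum_{l=1}^Lr_l
+\Big\lVert\frac1LE_0[S_L^2]-\eta\Big\rVert_{L^1}+R_L(w)\bigg),
\end{gather}
where $R_L(w)=E\big[S_L^2\min(1,w|S_L|)+\eta\min(1,Lw^2\eta)\big]$.
\end{Lemma}

\begin{proof}
For $0\leq k\leq n$ put $V_k=\exp(\ii\sum_{j\leq k}w_j\xi_j)$ and
$W_k=\exp(-\frac\eta2\sum_{j>k}w_j^2)$. The difference in (\ref{eq:block}) is
$E[V_nW_n-V_0W_0]$, which is the sum over the $n/L$ blocks of
\begin{gather*}
\Delta_a=E[V_{a+L}W_{a+L}-V_aW_a]
=E\big[WV_a\big(e^{\ii vB}-e^{-Lv^2\eta/2}\big)\big].
\end{gather*}
Here $v$ is the weight on the block, $B=\xi_{a+1}+\ldots+\xi_{a+L}$, and
$W=W_{a+L}$ is $\I$-measurable with values in $[0,1]$. The Taylor bounds
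$|e^{\ii x}-1-\ii x+\frac{x^2}2|\leq x^2\min(1,|x|)$ for $x\in\R$ and
$|e^{-y}-1+y|\leq y\min(1,y)$ for $y\geq0$ give
\begin{gather*}
|\Delta_a|\leq w\,\big|E[WV_aB]\big|
+w^2\,\big|E[WV_a(B^2-L\eta)]\big|+Lw^2R_L(w).
\end{gather*}
By (\ref{eq:invariant}), $WV_a$ is $\M_a$-measurable. Its modulus is at most
one, so by stationarity the second term is at most
$w^2\lVert E_0[S_L^2]-L\eta\rVert_{L^1}$.

For the first term write $WV_a=W+\sum_{j=1}^aW(V_j-V_{j-1})$. We have
$E[W\xi_{a+l}]=0$ by (\ref{eq:invariant}), and $W(V_j-V_{j-1})$ is
$\M_j$-measurable with modulus at most $w|\xi_j|$. Hence
\begin{gather*}
\big|E[WV_a\xi_{a+l}]\big|
\leq w\sum_{j=1}^a\norm{\xi_jE_j[\xi_{a+l}]}_{L^1}\leq w\,r_l,
\qquad l=1,\ldots,L.
\end{gather*}
So the first term is at most $w^2\sum_{l=1}^Lr_l$. Summing over the blocks
gives (\ref{eq:block}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:clt}]
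The assertions on (\ref{eq:eta}) are part of Lemma \ref{lemma:variance}. By
L\'evy's continuity theorem it remains to show, for fixed $t\in\R$, that
\begin{gather*}
D_N=\abs{E\big[e^{\ii tT_N}\big]
-E\Big[e^{-\frac\eta2t^2\norm{K}_{L^2}^2}\Big]}\longrightarrow0.
\end{gather*}
Fix $L\in\N$ and let $n$ be the least multiple of $L$ with $n\geq2m_N+1$. Set
$d=N\delta_N$, $\lambda_N=\sqrt{\delta_N/b_N}\sim m_N^{-1/2}$ and
$x_j=(j-m_N-1)\lambda_N^2$. Note that $K(x_j)=0$ unless $1\leq j\leq2m_N+1$.

Since $Nb_N\geq m_NN\delta_N\rightarrow\infty$, condition (\ref{eq:LS}) gives,
for large $N$ and $|j|\leq m_N$,
\begin{gather*}
\lVert Y_N(\tau_j^N)-X(N\tau_j^N)\rVert_{L^1}
\leq C\Big(\frac1N+b_N\Big)\leq2Cb_N.
\end{gather*}
Replacing $Y_N(\tau_j^N)$ by $X(N\tau_j^N)$ therefore changes $tT_N$ by
$\mathcal O(\sqrt{m_N}\,b_N)=o(1)$ in $L^1$. By stationarity, the new sum has
the law of $\sum_{j=1}^nt\lambda_NK(x_j)\xi_j$. Next, on each block
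$\{a+1,\ldots,a+L\}$ replace the weights by $w_j=t\lambda_NK(x_{a+1})$. The
$L^1$-error is at most $|t|\lambda_NL\,TV(K)\,E[|X(0)|]=o(1)$. Moreover,
\begin{gather*}
\sum_{j=1}^nw_j^2=t^2\sum_aL\lambda_N^2K(x_{a+1})^2
\longrightarrow t^2\norm{K}_{L^2}^2,
\end{gather*}
because the sum over $a$ is a Riemann sum of mesh $L\lambda_N^2$ for a function
of bounded variation. Thus $D_N$ differs by $o(1)$ from the left-hand side of
(\ref{eq:block}). We apply Lemma \ref{lemma:block} with
$w=|t|\lambda_N\norm{K}_\infty$, so that $w\rightarrow0$ and
$nw^2\rightarrow2t^2\norm{K}_\infty^2$.
\begin{enumerate}[label={(\alph*)}]
\item Under (O1) the sequence $(\xi_j)$ does not depend on $N$, and
$R_L(w)\rightarrow0$ by dominated convergence. Hence, for every $L$,
\begin{gather*}
\limsup_{N\rightarrow\infty}D_N\leq2t^2\norm{K}_\infty^2
\bigg(\frac1L\sum_{l=1}^Lr_l
+\Big\lVert\frac1LE_0[S_L^2]-\eta\Big\rVert_{L^1}\bigg).
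\end{gather*}
The right-hand side tends to zero as $L\rightarrow\infty$, by Lemma
\ref{lemma:variance} and because $r_l\rightarrow0$.
\item Under (O2) take $L=1$. By Lemma \ref{lemma:theta}, the bracket in
(\ref{eq:block}) is at most $2A/(N\delta_N)+R_1(w)$. The function $R_1$ depends
only on the law of $X(0)$, so $R_1(w)\rightarrow0$ by dominated convergence.
Hence $D_N\rightarrow0$.\qedhere
\end{enumerate}
\end{proof}

\section{Ergodicity of the sampled approximation}
\label{sec4}

Under (O1), the last step of the proof in \cite{SS2021} applies Lemma 3.4 of
that paper to the products $\tilde Y_u(t)\tilde Y_u(t+h\delta)$. That lemma is
an ergodic theorem along the sampling grid. A sequence sampled from an ergodic
process need not be ergodic, however, and Definition \ref{definition:theta}
does not repair this, since it tests only one future value at a time. The next
result shows that the condition in Corollary \ref{corollary:rect}(a) cannot be
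omitted.

\begin{Proposition}\label{proposition:example}
There are processes and observations that satisfy (O1) and all assumptions of
Theorem \ref{theorem:clt}, for every $p\geq1$ and $\varepsilon>0$, such that
$\tilde Y_u$ is ergodic in continuous time and $\sigma(u)^2=\frac14$, but the
limit law of $T_N$ for $K=K_{rect}$ has an atom of mass $\frac12$ at zero.
\end{Proposition}

\begin{proof}
Let $\zeta=(\zeta_k)_{k\in\Z}$ be independent standard normal variables, and
let $U$ be uniform on $[0,1)$ and independent of $\zeta$. For $t\in\R$ and
$k=\lfloor t+U\rfloor$ define
\begin{gather*}
X(t)=\begin{cases}
\zeta_k&\text{if }t+U-k<\frac12,\\
(\zeta_k-\zeta_{k-1})/\sqrt2&\text{otherwise}.
\end{cases}
\end{gather*}
Then $X(t)$ is a fixed function of $\Phi_t(U,\zeta)$, where
\begin{gather*}
\Phi_t(x,z)=\big(x+t-\lfloor x+t\rfloor,\,
(z_{j+\lfloor x+t\rfloor})_{j\in\Z}\big)
\end{gather*}
is a flow on $[0,1)\times\R^\Z$ that preserves the law of $(U,\zeta)$. A set
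invariant under this flow is the product of $[0,1)$ and a shift invariant set,
so it has probability zero or one. Thus $X$ is stationary and ergodic. For
$t\geq s+2$, the conditional law of $X(t)$ given $U$ and
$\{X(s'),s'\leq s\}$ is standard normal. Hence $\theta(h)=0$ for $h\geq2$.
Since also $\theta(1)\leq2E[|X(0)|]$, condition (\ref{eq:DD}) holds.

Put $\tilde Y_u=X$ for all $u$, $Y_N(t)=X(Nt)$, $\delta_N=N^{-1}$ and
$b_N=N^{-1/2}$. Then (\ref{eq:LS}) is trivial, (O1) holds with $\delta=1$, and
$\sqrt{m_N}\,b_N\rightarrow0$. We have $E[X(0)^2]=1$, $E[X(0)X(1)]=-\frac14$
and $E[X(0)X(h)]=0$ for $h\geq2$, so $\sigma(u)^2=\frac14$.

All observations $X(Nu+j)$ fall under the same case in the definition of $X$,
and each case has probability $\frac12$. In the first case they are independent
standard normal variables. In the second their sum telescopes to a single
standard normal variable. So the law of $T_N$ converges to the mixture, with
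equal weights, of $\mathcal N(0,\frac12)$ and the point mass at zero.
\end{proof}

\begin{Remark}
This phenomenon does not occur for the time-varying L\'evy-driven state space
models of \cite[Section 5]{SS2021}. Their approximations are L\'evy-driven
moving averages, which are mixing by \cite[Theorem 3.5]{FS2013}. A sequence
sampled equidistantly from a mixing process, or from its lagged products, is
mixing and hence ergodic. The ergodicity condition in Corollary
\ref{corollary:rect}(a) is therefore met in these models.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{A1988}
\textsc{Andrews, D. W. K.}
Laws of large numbers for dependent non-identically distributed random
variables. \emph{Econometric Theory 4} (1988), 458--467.

\bibitem{BDLR2008}
\textsc{Bardet, J.-M., Doukhan, P., Lang, G., and Ragache, N.}
Dependent Lindeberg central limit theorem and some applications.
\emph{ESAIM Probab. Stat. 12} (2008), 154--172.

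\bibitem{D2012}
\textsc{Dahlhaus, R.}
Locally stationary processes. In \emph{Time Series Analysis: Methods and
Applications}, Handbook of Statistics 30. Elsevier, 2012.

\bibitem{DRW2019}
\textsc{Dahlhaus, R., Richter, S., and Wu, W. B.}
Towards a general theory for nonlinear locally stationary processes.
\emph{Bernoulli 25} (2019), 1013--1044.

\bibitem{D1998}
\textsc{Dedecker, J.}
A central limit theorem for stationary random fields.
\emph{Probab. Theory Related Fields 110} (1998), 397--426.

\bibitem{DD2003}
\textsc{Dedecker, J., and Doukhan, P.}
A new covariance inequality and applications.
\emph{Stochastic Process. Appl. 106} (2003), 63--80.

\bibitem{DM2002}
\textsc{Dedecker, J., and Merlev\`ede, F.}
Necessary and sufficient conditions for the conditional central limit theorem.
\emph{Ann. Probab. 30} (2002), 1044--1081.

\bibitem{DR2000}
\textsc{Dedecker, J., and Rio, E.}
On the functional central limit theorem for stationary processes.
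\emph{Ann. Inst. H. Poincar\'e Probab. Statist. 36} (2000), 1--34.

\bibitem{ES2010}
\textsc{El Machkouri, M., and Stoica, R.}
Asymptotic normality of kernel estimates in a regression model for random
fields. \emph{J. Nonparametr. Stat. 22} (2010), 955--971.

\bibitem{FS2013}
\textsc{Fuchs, F., and Stelzer, R.}
Mixing conditions for multivariate infinitely divisible processes with an
application to mixed moving averages and the supOU stochastic volatility model.
\emph{ESAIM Probab. Stat. 17} (2013), 455--471.

\bibitem{K1997}
\textsc{Kallenberg, O.}
\emph{Foundations of Modern Probability}. Springer, 1997.

\bibitem{MPU2019}
\textsc{Merlev\`ede, F., Peligrad, M., and Utev, S.}
\emph{Functional Gaussian Approximation for Dependent Structures}.
Oxford University Press, 2019.

\bibitem{N2013}
\textsc{Neumann, M. H.}
A central limit theorem for triangular arrays of weakly dependent random
variables, with applications in statistics.
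\emph{ESAIM Probab. Stat. 17} (2013), 120--134.

\bibitem{N1980}
\textsc{Newman, C. M.}
Normal fluctuations and the FKG inequalities.
\emph{Comm. Math. Phys. 74} (1980), 119--128.

\bibitem{Demi2026}
Newman's invariance principle for demimartingales.
Preprint, arXiv:2612.19900 (2026).

\bibitem{PU2006}
\textsc{Peligrad, M., and Utev, S.}
Central limit theorem for stationary linear processes.
\emph{Ann. Probab. 34} (2006), 1608--1622.

\bibitem{R1997}
\textsc{Rio, E.}
About the Lindeberg method for strongly mixing sequences.
\emph{ESAIM Probab. Stat. 1} (1997), 35--61.

\bibitem{SS2021}
\textsc{Stelzer, R., and Str\"oh, B.}
Asymptotics of time-varying processes in continuous-time using locally
stationary approximations. Preprint, arXiv:2105.00223 (2021).

\bibitem{S2021}
\textsc{Str\"oh, B.}
Statistical inference for continuous-time locally stationary processes using
stationary approximations. Preprint, arXiv:2105.04390 (2021).

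\end{thebibliography}

\end{document}
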